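# Intermittent estimation beyond the next output: sharp exponents and critical moments for countable alphabet processes with known memory words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a stationary ergodic process on a countable alphabet has a known mnemonic set of probability one. Morvai and Weiss showed that the conditional distribution of the next output can then be estimated at a universal polynomial rate along stopping times of density one. Any moment of order greater than one gives such a rate for the conditional expectation. We show that neither result extends to the output after the next. Along stopping times of subexponential growth there is no universal rate, and no moment condition ensures consistency. We then assume finite marginal entropy, entropy rate at most $H$, and a finite exponential moment of order $a$ for the look back time. For every fixed horizon $k\ge2$ and every moment order $\alpha>1$, we determine the critical exponent of the rates that can be guaranteed, for all mnemonic sets, along stopping times of density one. When $a=H$, the critical moment order for consistency is $2$ for two steps ahead and $3$ for every $k\ge 3$.

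*Key words and phrases.* Nonparametric estimation, stationary processes, memory words, lower bounds.

## 1. Introduction

A memory word of a stationary process $\{X_n\}$ is a word whose occurrence makes the earlier past irrelevant to the next output. A mnemonic set is a list of words, each of which is either a memory word or has probability zero. Morvai and Weiss (2024) showed how to forecast from such a list when the alphabet is countable. If the past almost surely ends in a listed word, their stopping times $\lambda_n$ have density one. Along these times they estimate the conditional distribution function of $s(X_{\lambda_n+1})$, for a given real function $s$, with error eventually below $\lambda_n^{-1/2+\epsilon}$. If $s(X_0)$ has a moment of order $\alpha>1$, they estimate the conditional expectation with any exponent below $\min\{1/2,1-1/\alpha\}$. (Take $\delta$ large and $\gamma$ small in their Corollaries 3.9 and 3.13.) Nothing is assumed about entropy, mixing, or the lengths of the listed words.

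We ask whether $X_{n+1}$ can be replaced by $X_{n+k}$ for a fixed $k\ge2$. For Markov chains, and over finite alphabets, the horizon makes no difference to these exponents. Our first lower bound shows that in general the results stop at $k=1$. There is a simple mnemonic set for which no scheme with subexponentially growing stopping times has a universal rate at $k=2$. No condition of the form $E\Phi(|s(X_0)|)<\infty$ makes such a scheme consistent for the conditional expectation. The reason is that there are infinitely many possible next letters, and they may refer to arbitrarily remote parts of the past.

Our main result determines how much can be recovered under quantitative assumptions. Let $\tau_0$ be the distance one has to look back to find a listed word. Assume that $Ee^{a\tau_0}<\infty$, that $X_0$ has finite entropy, and that the entropy rate is at most $H$. We give an explicit number $\rho_k$, depending only on $k$, $a/H$ and $\alpha$. For every mnemonic set, each exponent below $\rho_k$ is attained along stopping times of density one. For a suitable mnemonic set, no exponent above $\rho_k$ is attained, even by schemes that only satisfy $\lambda_n=n^{1+o(1)}$. When $a=H$ the outcome is as follows. The first row is the result of Morvai and Weiss.

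| horizon | exponent | critical moment order |
|---|---|---|
| $k=1$ | $\min\{\frac12,\ 1-\frac1\alpha\}$ | $1$ |
| $k=2$ | $\min\{\frac12-\frac1\alpha,\ 1-\frac2\alpha\}$ | $2$ |
| $k\ge3$ | $\frac12-\frac3{2\alpha}$ | $3$ |

A negative exponent means that the error can be forced to grow polynomially along a subsequence. The difference between two and three steps comes from the choice of stopping times. With two steps, the probability that a long look back will be needed is determined by the law of the next letter. It can be estimated from almost all the data, and the forecaster can pass when it is too large. With three steps this probability may itself depend on a rarely seen part of the past.

Negative results on forecasting go back to Bailey (1976) and Ryabko (1988). Estimation along stopping times is treated in Morvai and Weiss (2005, 2007), and finite alphabets with exponential look back tails in Morvai and Weiss (2021). These works concern the next output. The closest lower bound is Theorem 5.1 of Morvai and Weiss (2024), which shows that a first moment is insufficient at $k=1$.

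Several of our tools have earlier sources. Hiding parameters in situations that have not yet been observed is Ryabko's method. Our examples build on the random Markov processes of Kalikow (1990), with the look back distance included in the output and with deterministic tables as in Bushaw, Gunderson and Kalikow (2014). Oliveira (2015) estimates one step transition probabilities over finite alphabets by balancing the tail of a random look back against the sampling error at a single depth. In our notation such a balance would give the exponent $a/(2a+H)$ for bounded $s$. We obtain the sharp value $\min\{1/2,a/(a+H)\}$ by estimating each depth separately, as in multilevel Monte Carlo (Giles (2008)). Restricting attention to symbols seen in an earlier data segment is adapted from Morvai and Weiss (2024).

Section 2 contains definitions and examples. The schemes are defined in Section 3.1, their density is found in Section 3.2, and their rates in Sections 3.3 and 3.4. Section 4.1 gives the counterexample without quantitative assumptions, and Section 4.2 proves that $\rho_k$ cannot be improved. Section 5 is a summary. The Appendix states two standard results that we use.

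## 2. Preliminaries

### 2.1. Basic Definitions

Let $\{X_n\}_{n=-\infty}^\infty$ be stationary and ergodic with values in a countable set $\mathcal X$. Write $X_m^n=(X_m,\dots,X_n)$, $\mathcal F_n=\sigma(X_{-\infty}^n)$ and
$$W_{n,L}=X_{n-L+1}^n .$$
Thus $W_{n,0}$ is the empty word. The length of a word $w$ is $|w|$ and its probability is $p(w)$. We put $p(x|w)=p(wx)/p(w)$. Logarithms are natural. The horizon $k\ge2$ is fixed throughout.

**Definition 2.1.** A word $w$ is a *memory word* if $p(w)>0$ and, for every letter $x$, $P(X_1=x|\mathcal F_0)=p(x|w)$ almost surely on $\{W_{0,|w|}=w\}$. A set $\mathcal V$ of words is *mnemonic* if each of its words of positive probability is a memory word. The *look back time* is $\tau_n=\inf\{L\ge0:W_{n,L}\in\mathcal V\}$.

By martingale convergence this agrees with the definition in Morvai and Weiss (2024).

**Definition 2.2.** A *model* consists of an alphabet $\mathcal X$, a set of words $\mathcal V$ and a function $s:\mathcal X\to\mathbb R$. Given a model, $\mathcal C$ is the class of stationary ergodic processes for which $\mathcal V$ is mnemonic and $\tau_0<\infty$ almost surely. For $a,H\in(0,\infty)$ and $1<\alpha\le\infty$, the subclass $\mathcal C(a,H,\alpha)$ is defined by
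$$Ee^{a\tau_0}<\infty, \tag{2.1}$$
$$E(-\log p(X_0))<\infty\ \text{ and the entropy rate is at most } H, \tag{2.2}$$
$$s(X_0)\in L^\alpha. \tag{2.3}$$

A *scheme* consists of stopping times $\lambda_1<\lambda_2<\cdots$ for the observations $X_0,X_1,\dots$, and estimates $h_t=h_t(X_0^t)$ issued at the times $t=\lambda_n$. It may depend on the model and on the parameters of the class. Its error is
$$\operatorname{err}_t=\big|h_t-E(s(X_{t+k})|X_0^t)\big| .$$

**Definition 2.3.** Put
$$\beta=\frac1\alpha,\qquad \theta=\frac aH,\qquad u_0=\frac1{1+\theta},\qquad c=\frac{a}{a+H}=\theta u_0=1-u_0 .$$
Let $c_2=1$, and let $c_k=c$ for $k\ge3$. Define
$$v_k(u)=\max\big\{(\theta-1)u,\ \min\{\theta u,c_k\}\big\},\qquad 0\le u\le1,$$
$$\rho_k=\min\Big\{\frac12,\ \min_{u_0\le u\le1}\big[(1-\beta)v_k(u)-\beta u\big]\Big\}. \tag{2.4}$$

We have $v_k(u)=\theta u$ for $u\le u_0$ and $v_k(u)\ge c$ for $u\ge u_0$. Taking $u=u_0$ in (2.4) gives
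$$\rho_k\le\min\{1/2,\ c-\beta\}, \tag{2.5}$$
with equality when $\alpha=\infty$.

Say that a word $w$ *resolves* $x_1^k\in\mathcal X^k$ if each of $w,wx_1,\dots,wx_1^{k-1}$ has a suffix in $\mathcal V$. Let $U_w$ be the indicator function on $\mathcal X^k$ of the strings that $w$ does not resolve. The least $L$ for which $W_{n,L}$ resolves $X_{n+1}^{n+k}$ is
$$D_n=\max_{0\le j<k}(\tau_{n+j}-j).$$
Condition (2.1) implies $Ee^{aD_0}<\infty$.

Let $p(w)>0$ and $\phi:\mathcal X^k\to\mathbb R$. Call the pair $(w,\phi)$ *regular* if the conditional law of $\phi(X_{n+1}^{n+k})$ given $\mathcal F_n$ is almost surely constant on $\{W_{n,|w|}=w\}$. Write $E_w\phi=E(\phi(X_1^k)|W_{0,|w|}=w)$. A function on $\mathcal X$, such as $s$, is regarded as a function on $\mathcal X^k$ through the last coordinate.

**Lemma 2.4.** *For a process in $\mathcal C$, if $p(w)>0$ and $\phi$ is constant on $\{U_w=1\}$, then $(w,\phi)$ is regular.*

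*Proof:* Let $w$ resolve $x_1^k$. It suffices to show, for $j\le k$, that
$$P(X_{n+1}^{n+j}=x_1^j|\mathcal F_n)=p(x_1^j|w)\quad\text{on }\{W_{n,|w|}=w\}.$$
This is trivial for $j=0$. Suppose it holds for some $j<k$. If $p(wx_1^j)=0$, both sides vanish for $j+1$. Otherwise the suffix of $wx_1^j$ that lies in $\mathcal V$ is a memory word, and hence so is $wx_1^j$. Conditioning on $\mathcal F_{n+j}$ shows that the passage to $j+1$ multiplies both sides by $p(x_{j+1}|wx_1^j)$. ∎

In particular, with $q(w)=E_wU_w$,
$$P(D_n>L|\mathcal F_n)=q(W_{n,L}). \tag{2.6}$$

**Lemma 2.5.** *For a process in $\mathcal C(a,H,\alpha)$, the difference $E(s(X_{t+k})|X_0^t)-E(s(X_{t+k})|\mathcal F_t)$ almost surely tends to zero exponentially fast.*

*Proof:* By Lemma 2.4, $E(s(X_{t+k})I_{\{D_t\le t+1\}}|\mathcal F_t)$ is a function of $X_0^t$. The $L^1$ norm of the difference is therefore at most
$$2E\big(|s(X_k)|I_{\{D_0>t+1\}}\big)\le2\|s(X_0)\|_\alpha\, P(D_0>t+1)^{1-\beta}.$$
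This decays exponentially. Apply Markov's inequality and the Borel–Cantelli lemma. ∎

### 2.2. Examples

In the first example a finite part of the past determines the whole $k$ step forecast.

*Example 2.6.* For a Markov chain of order $N$ with $\mathcal V=\mathcal X^N$ we have $D_n=N$. Next take any process in $\mathcal C$ over a finite alphabet. Since $D_0<\infty$, almost surely every string $x_1^k$ of positive conditional probability given $\mathcal F_0$ is resolved by some $W_{0,L}$. There are finitely many strings, so $q(W_{0,L})=0$ for all large $L$.

In the second example each letter announces a look back distance (cf. Kalikow (1990)).

*Example 2.7.* Let $\{B_t\}$ be independent fair bits and write $b_{t,L}=B_{t-L+1}^t$. Let $\{R_t\}$ be i.i.d. positive integers, independent of $\{B_t\}$. Given a function $F$ from binary words to nonnegative integers, put
$$S_{t+k}=F(b_{t,R_{t+1}}),\qquad X_t=(B_t,R_t,S_t),\qquad s(X_t)=S_t .$$
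This process is a factor of an i.i.d. process, so it is stationary and ergodic.

Let $\mathcal V$ consist of the words whose length is $k$ plus the $R$-coordinate of their $(k-1)$st letter from the right. Then $\tau_n=k+R_{n-k+2}$. The word $W_{n,\tau_n}$ determines $S_{n+1}$, and $(B_{n+1},R_{n+1})$ is independent of $\mathcal F_n$. So the process is in $\mathcal C$, for a model that depends neither on $F$ nor on the law of $R_0$. However,
$$E(S_{t+k}|\mathcal F_t)=\sum_LP(R_0=L)F(b_{t,L})$$
may involve the entire past.

## 3. Intermittent Estimators for Several Steps Ahead

### 3.1. Definition of the Schemes

Fix $a,H>0$ and $0<\eta<1/4$. Put
$$K_t=\Big\lfloor\frac{(1-3\eta)\log t}{H}\Big\rfloor,\qquad J_t=\lfloor u_0K_t\rfloor,\qquad m_t=\lceil t^{1-\eta}\rceil .$$
All counts are taken in a recent window:
$$N_t(w,\phi)=\sum_{i=t-m_t}^{t-k}I_{\{W_{i,|w|}=w\}}\,\phi(X_{i+1}^{i+k}),\qquad N_t(w)=N_t(w,1).$$

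If $k=2$ and $w$ has a suffix in $\mathcal V$, let $w^\circ$ be the shortest such suffix. In all other cases let $w^\circ=w$. When $k=2$ the function $U_w$ depends only on $x_1$. It follows, for every $k$, that if $p(w)>0$ then $(w^\circ,U_w)$ is regular and $E_{w^\circ}U_w=q(w)$. This is the only place where the scheme distinguishes $k=2$.

We consider only times $t$ with $1\le K_t\le t-m_t$. The stopping times $\lambda_n$ enumerate those at which the following three conditions hold.

* **(S1)** $\tau_t\le\eta K_t$, and every letter of $W_{t,K_t}$ occurs in $X_0^{t-m_t}$.
* **(S2)** $N_t(W_{t,L})\ge e^{H(K_t-L)}$ for $0\le L\le K_t$.
* **(S3)** $N_t(w^\circ,U_w)\le t^\eta\big(1+e^{-aL}N_t(w^\circ)\big)$ for $w=W_{t,L}$ and $0\le L\le K_t$.

All three can be checked from $X_0^t$. The second asks for enough data at each depth. The third tests whether the present past is unusually likely to require a long look back.

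For a nonempty word $w$ put $\Delta_w=U_{w'}-U_w$, where $w'$ is $w$ without its first letter. For the empty word put $\Delta_w=1-U_w$. Then
$$\Delta_{W_{n,L}}(X_{n+1}^{n+k})=I_{\{D_n=L\}} .$$
The function $\Delta_w$ vanishes on $\{U_w=1\}$. So if $p(w)>0$, the pair $(w,\psi\Delta_w)$ is regular for every $\psi$. Our estimators are
$$\hat F_t(z)=\sum_{L=0}^{J_t}\frac{N_t(W_{t,L},\,I_{\{s\le z\}}\Delta_{W_{t,L}})}{N_t(W_{t,L})},\qquad h_t=\sum_{L=0}^{J_t}\frac{N_t(W_{t,L},\,s\Delta_{W_{t,L}})}{N_t(W_{t,L})}. \tag{3.1}$$
Neither the stopping times nor the estimators depend on $\alpha$.

**Lemma 3.1.** *Take a process in $\mathcal C$. To each $t$ and each word $w$ with $p(w)>0$ assign a nonrandom list of at most $t^2$ regular pairs $(\tilde w,\phi)$ with $\phi$ bounded. Almost surely, for all large $t$ satisfying (S1), all $L\le K_t$ and all pairs in the list of $W_{t,L}$,*
$$\big|N_t(\tilde w,\phi)-N_t(\tilde w)E_{\tilde w}\phi\big|\le(\log t)^4\Big(\sqrt{N_t(\tilde w)E_{\tilde w}\phi^2}+\|\phi\|_\infty\Big). \tag{3.2}$$

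*Proof:* Condition on $\mathcal F_{t-m_t}$. At most $(t+2)^{K_t}=e^{O(\log^2t)}$ words of length at most $K_t$ can be formed from the letters of $X_0^{t-m_t}$. Fix one of positive probability, a pair $(\tilde w,\phi)$ in its list, and a residue class modulo $k$.

Let $i_1<i_2<\cdots$ be the times $i\ge t-m_t$ in this class at which $W_{i,|\tilde w|}=\tilde w$. They are stopping times and $i_{l+1}\ge i_l+k$. By regularity, the variables $\phi(X_{i_l+1}^{i_l+k})$ are i.i.d. with mean $E_{\tilde w}\phi$ and second moment $E_{\tilde w}\phi^2$. If the sequence of times terminates, we continue it with independent copies.

Apply Lemma 6.1 with $y=\log^3t$ to each of the first $t$ centered partial sums. The union over partial sums, residue classes, pairs and words has probability at most $\exp(O(\log^2t)-\log^3t)$, which is summable. Outside this union, adding the bounds for the $k$ classes gives (3.2) for large $t$. ∎

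Apply the lemma to $(w^\circ,U_w)$ and use $xy\le(x^2+y^2)/2$. For large $t$ satisfying (S1), and $w=W_{t,L}$ with $L\le K_t$, we get
$$\tfrac12N_t(w^\circ)q(w)-\log^8t\ \le\ N_t(w^\circ,U_w)\ \le\ 2N_t(w^\circ)q(w)+\log^8t . \tag{3.3}$$

### 3.2. Results on the Density of the Stopping Times

**Theorem 3.2.** *Let a process in $\mathcal C$ satisfy (2.2) and*
$$\sup_Le^{aL}q(W_{0,L})<\infty\quad\text{almost surely}. \tag{3.4}$$
*Then $\lambda_n/n\to1$ almost surely. Condition (3.4) follows from (2.1).*

*Proof:* By (2.6), the supremum in (3.4) is at most $E(e^{aD_0}|\mathcal F_0)$. This proves the last assertion.

We show that each of (S1)–(S3) holds on a set of times of density one. We will use the following consequence of the ergodic theorem. If $\Gamma_t$ is a stationary ergodic sequence of finite random variables and $y_t\to\infty$, then $\Gamma_t\le y_t$ on a set of density one. It applies at once to the condition $\tau_t\le\eta K_t$.

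For the rest of (S1), consider $n/2<t\le n$ and call a letter $x$ rare if $p(x)<n^{-\eta/2}$. The number of rare letters in $X_0^n$, counted with multiplicity, is at most
$$\frac2{\eta\log n}\sum_{i=0}^n(-\log p(X_i))\,I_{\{p(X_i)<n^{-\eta/2}\}}=o\Big(\frac n{\log n}\Big),$$
by (2.2) and the ergodic theorem. So only $o(n)$ of the words $W_{t,K_t}$ contain a rare letter. There are at most $n^{\eta/2}$ other letters. Each of them can violate (S1) only within $m_n$ steps of its first occurrence, and $n^{\eta/2}m_n=o(n)$.

For (S2), apply Lemma 6.2 to the reversed process. It shows that
$$\sup_L\big(-\log p(W_{t,L})-(1+\eta/2)HL\big)<\infty .$$
This supremum is at most $(\eta/2)\log t$ on a set of density one. As $e^{HK_t}\le t$, on this set we have
$$p(W_{t,L})\ge t^{-\eta}e^{-HL}\quad\text{for all }L\le K_t. \tag{3.5}$$
For $t\le n$, at most $n^\eta e^{HL}$ words of length $L$ can appear in (3.5).

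Divide $(n/2,n]$ into $O(n^\eta)$ intervals of length at most $(n/2)^{1-\eta}$. If $t$ is the $r$th time in such an interval with $W_{t,L}=w$, then $N_t(w)\ge r-k$. So a given word of length $L\le K_n$ violates (S2) at most $(k+1)e^{H(K_n-L)}$ times in each interval. The number of $t\in(n/2,n]$ that satisfy (3.5) and violate (S2) is thus
$$O\big(n^{2\eta}K_ne^{HK_n}\big)=O(n^{1-\eta}\log n)=o(n).$$

Finally, by (3.4), on a set of density one we have $q(W_{t,L})\le\frac12t^\eta e^{-aL}$ for all $L$. For large $t$ in this set that satisfy (S1), the upper bound in (3.3) gives (S3). ∎

### 3.3. Results for the Conditional Distribution

In the next two proofs $t$ is a stopping time of the scheme, and
$$M=e^{HK_t},\qquad u=L/K_t,\qquad w=W_{t,L}.$$
We write $A\preceq B$ if, almost surely, $A\le t^{C\eta}B$ for all large stopping times $t$ and all $L$ under consideration, where $C$ is an absolute constant. This notation absorbs constants that depend on the process, and powers of $\log t$. In particular it absorbs a sum over $L\le K_t$. We have
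$$t\preceq M\le t,\qquad e^{-aL}=M^{-\theta u},\qquad N_t(w)\ge M^{1-u}.$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every model and every process in $\mathcal C$, almost surely*
$$\sup_z\big|\hat F_t(z)-P(s(X_{t+k})\le z|X_0^t)\big|\le t^{-\min\{1/2,\,c\}+C\eta}$$
*at all but finitely many of the stopping times $t$ of Section 3.1.*

*Proof:* By (S3) and (3.3),
$$q(w)\preceq M^{-\theta u}+1/N_t(w^\circ),\qquad L\le K_t. \tag{3.6}$$
If $L\le J_t$ then $u\le u_0$, so $N_t(w^\circ)\ge M^{1-u}\ge M^{\theta u}$ and $q(w)\preceq M^{-\theta u}$. For $L\ge1$ we have $E_w\Delta_w\le q(W_{t,L-1})$. Changing $L$ by one changes $M^{-\theta u}$ by a constant factor. Hence
$$E_w\Delta_w\preceq M^{-\theta u}\quad(L\le J_t),\qquad q(W_{t,J_t})\preceq M^{-c}. \tag{3.7}$$

By Lemma 2.4,
$$0\le P(s(X_{t+k})\le z|X_0^t)-\sum_{L=0}^{J_t}E_w(I_{\{s\le z\}}\Delta_w)\le q(W_{t,J_t}).$$
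It remains to compare the terms of this sum with those in (3.1).

Consider the measure $A\mapsto E_w(I_{\{s\in A\}}\Delta_w)$ on $\mathbb R$, whose mass is at most one. Take the open and closed lower half-lines at its quantiles of orders $i/t$, together with $\emptyset$ and $\mathbb R$. These are at most $2t+2$ sets. Every $(-\infty,z]$ lies between two of them whose measures differ by at most $1/t$. Apply Lemma 3.1 to the corresponding pairs. Uniformly in $z$, the error at depth $L$ is
$$\preceq\sqrt{\frac{E_w\Delta_w}{N_t(w)}}+\frac1{N_t(w)}+\frac1t\ \preceq\ M^{(u-1-\theta u)/2}+M^{u-1}.$$
The first exponent is affine in $u$. It equals $-1/2$ at $u=0$ and $-c$ at $u=u_0$. The second exponent is at most $-c$. Summing over $L$ proves the theorem. ∎

**Corollary 3.4.** *If $2\le|\mathcal X|<\infty$, take $a=H=\log|\mathcal X|$. Then for every process in $\mathcal C$, almost surely, the stopping times have density one and the error in Theorem 3.3 is eventually at most $t^{-1/2+C\eta}$.*

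Indeed, (3.4) holds by Example 2.6. Thus the losses proved in Section 4 require an infinite alphabet.

### 3.4. Results for the Conditional Expectation

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every model, every $1<\alpha\le\infty$ and every process in $\mathcal C(a,H,\alpha)$, the scheme of Section 3.1 almost surely satisfies $\lambda_n/n\to1$ and*
$$\operatorname{err}_{\lambda_n}\le\lambda_n^{-\rho_k+C\eta}\quad\text{for all large }n.$$

*Proof:* The density is given by Theorem 3.2. By Lemma 2.5, it suffices to prove that $|h_t-E(s(X_{t+k})|\mathcal F_t)|\preceq M^{-\rho_k}$.

*Step 1: the conditional tail of $D_t$.* If $k=2$ then $w^\circ=W_{t,\min\{L,\tau_t\}}$. So $N_t(w^\circ)\ge M^{1-\eta}$ by (S1) and (S2), and (3.6) gives $q(w)\preceq M^{-\min\{\theta u,1\}}$. If $k\ge3$, the preceding proof and the monotonicity of $q(W_{t,L})$ in $L$ give $q(w)\preceq M^{-\min\{\theta u,c\}}$.

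A second bound comes from the ergodic theorem. By (2.6),
$$N_t(w)\,e^{aL}q(w)\le\sum_{i=0}^tE(e^{aD_i}|\mathcal F_i)=O(t),$$
so $q(w)\preceq M^{-(\theta-1)u}$. Together these bounds give $q(w)\preceq M^{-v_k(u)}$. The function $v_k$ is Lipschitz, $v_k(0)=0$, and $M^{1/K_t}=e^H$. Therefore
$$P(D_t\ge L|\mathcal F_t)\preceq M^{-v_k(u)},\qquad 0\le L\le K_t. \tag{3.8}$$

*Step 2: conditional moments.* Let $\alpha<\infty$. Both $N_t(w)E_w|s\Delta_w|^\alpha$ and $E(|s(X_{t+k})|^\alpha|\mathcal F_t)$ are bounded by
$$\sum_{i=0}^tE(|s(X_{i+k})|^\alpha|\mathcal F_i)=O(t).$$
Hence
$$E_w|s\Delta_w|^\alpha\preceq M^u,\qquad E(|s(X_{t+k})|^\alpha|\mathcal F_t)\preceq M. \tag{3.9}$$
When $\alpha=\infty$, the essential bound on $s(X_0)$ replaces (3.9) in the uses of Hölder's inequality below.

*Step 3: the omitted depths.* If $J_t<L\le K_t$ then $u_0<u\le1$. By Hölder's inequality, (3.8) and (3.9),
$$E\big(|s(X_{t+k})|I_{\{D_t=L\}}\big|\mathcal F_t\big)\preceq M^{\beta u-(1-\beta)v_k(u)}\le M^{-\rho_k}.$$
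The contribution of $\{D_t>K_t\}$ has the same bound, with $u=1$.

*Step 4: the estimated depths.* Let $L\le J_t$, so that $u\le u_0$. Put $T=t^{\beta+\eta}$ and $\phi=sI_{\{|s|\le T\}}\Delta_w$. By (2.3), almost surely $\max_{0\le i\le t}|s(X_i)|\le T$ for large $t$, and then $N_t(w,s\Delta_w)=N_t(w,\phi)$. By Lemma 3.1, the error at depth $L$ is
$$\preceq\ |E_w(s\Delta_w-\phi)|+\frac T{N_t(w)}+\sqrt{\frac{E_w\phi^2}{N_t(w)}} .$$
The first term is at most $T^{1-\alpha}E_w|s\Delta_w|^\alpha$, and it is eventually zero if $\alpha=\infty$. So the first two terms are $\preceq M^{\beta-1+u}\le M^{\beta-c}$.

If $\alpha\le2$ then $E_w\phi^2\preceq T^{2-\alpha}M^u$, and the third term is also $\preceq M^{\beta-1+u}$. If $\alpha>2$, Hölder's inequality, (3.7) and (3.9) give
$$\frac{E_w\phi^2}{N_t(w)}\preceq M^{2\beta u-(1-2\beta)\theta u-1+u}.$$
This exponent is affine in $u$. It equals $-1$ at $u=0$ and $2(\beta-c)$ at $u=u_0$. In every case, (2.5) shows that the error at depth $L$ is $\preceq M^{-\rho_k}$. Adding the bounds of Steps 3 and 4 proves the theorem. ∎

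## 4. Limitations on Intermittent Estimation Beyond the Next Output

### 4.1. No Rate and No Sufficient Moment Condition

**Theorem 4.1.** *Let $k\ge2$ and take the model of Example 2.7. Consider any scheme, and let $\Lambda$ be the event that $(\log\lambda_n)/n\to0$.*

*(i) For every sequence $\epsilon_t\to0$ there is a process in $\mathcal C$ with $s(X_0)\in\{0,1\}$ such that, almost surely on $\Lambda$, $\operatorname{err}_{\lambda_n}>\epsilon_{\lambda_n}$ for infinitely many $n$.*

*(ii) For every function $\Phi:[0,\infty)\to[0,\infty)$ there is a process in $\mathcal C$ with $Es(X_0)<\infty$ and $E\Phi(s(X_0))<\infty$ such that, almost surely on $\Lambda$, $\limsup_n\operatorname{err}_{\lambda_n}=\infty$.*

*Proof:* Let $T_j=1$ in case (i) and $T_j=4^j$ in case (ii). Put $g_j=2^{-j}T_j$. For integers $4\le L_1<L_2<\cdots$, set $p_j=L_j^{-1/2}$ and $n_j=\lfloor2^{L_j/4}\rfloor$. Choose the $L_j$ recursively, so large that
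$$n_j\sum_{i>j}g_ip_i\le2^{-j}g_j\quad\text{for all }j. \tag{4.1}$$
In case (i) require also that $\epsilon_t<g_j/4$ for $t\ge L_j$. In case (ii) require that $\sum_jp_j(T_j+\Phi(T_j))<\infty$.

In Example 2.7 let $P(R_0=L_j)=2^{-j}$. For $|z|=L_j$ let $F(z)=T_j\xi(z)$, where the $\xi(z)$ are Bernoulli variables of mean $p_j$, independent of each other and of $B,R$. The required moments are finite on average over $F$, hence for almost every $F$. The probabilities below include the choice of $F$. The conditional expectation to be estimated is computed with $F$ fixed, and is denoted by $E_F$.

Fix $j$. For $t\ge L_j$,
$$E_F(S_{t+k}|X_0^t)=\sum_{i\le j}g_i\,\xi(b_{t,L_i})+Y_t,$$
where $Y_t\ge0$ and $EY_t=\sum_{i>j}g_ip_i$. By (4.1), outside an event of probability at most $4\cdot2^{-j}$, we have $Y_t\le g_j/4$ for all $t\in[L_j,n_j]$.

Two different windows of $L_j$ fair bits agree with probability $2^{-L_j}$, even if they overlap. So the words $b_{t,L_j}$, $-k\le t\le n_j$, are distinct outside an event of probability at most $(n_j+k+1)^22^{-L_j}$.

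Condition on $B$, on $R$, and on all $\xi(z)$ with $|z|\ne L_j$, and suppose that these words are distinct. Then the variables $\zeta_t=\xi(b_{t,L_j})$, $-k\le t\le n_j$, are independent. The data $X_0^t$ are a function of $\zeta_{-k},\dots,\zeta_{t-k}$. At a stopping time $t\in[L_j,n_j]$, guess that $\zeta_t=1$ if
$$h_t-\sum_{i<j}g_i\,\xi(b_{t,L_i})>g_j/2,$$
and guess that $\zeta_t=0$ otherwise. Given all earlier $\zeta$'s, the guess is wrong with probability at least $p_j$. The probability that there are at least $L_j$ such stopping times and no wrong guess is therefore at most $(1-p_j)^{L_j}\le e^{-\sqrt{L_j}}$. If $Y_t\le g_j/4$, a wrong guess implies $\operatorname{err}_t\ge g_j/4$.

The three exceptional probabilities are summable in $j$. On $\Lambda$ we have $\lambda_{3L_j}\le n_j$ for large $j$, so there are at least $L_j$ stopping times in $[L_j,n_j]$. Almost surely on $\Lambda$, for every large $j$, one of them has error at least $g_j/4$. By Fubini's theorem this holds for almost every fixed $F$. Both assertions follow. ∎

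*Remark 4.2.* These processes have finite marginal entropy. If $\Phi(x)\ge x^2$ in (ii), the schemes of Morvai and Weiss (2024) forecast their next output with density one and with any exponent below $1/2$.

### 4.2. Optimality of the Exponent

**Theorem 4.3.** *Let $k\ge2$, $a,H>0$ and $1<\alpha\le\infty$. There is a model with the following property. For every $\rho>\rho_k$ there is $\delta>0$ such that, for every scheme, some process in $\mathcal C(a,H,\alpha)$ satisfies*
$$\limsup_{n\to\infty}\lambda_n^{\rho}\,\operatorname{err}_{\lambda_n}=\infty$$
*almost surely on the event that $\lambda_n\le n^{1+\delta}$ for infinitely many $n$. If $\alpha=\infty$, the function $s$ takes only the values $0$ and $1$.*

*Proof:* It is enough to construct a model for each $\rho>\rho_k$, with the empty word not in $\mathcal V$. We can then take the disjoint union of the models for a sequence of values decreasing to $\rho_k$. For a process on one of the alphabets, the words from the other alphabets have probability zero, so the union of the sets $\mathcal V$ is still mnemonic. Put $n_j=2^j$.

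The case $\rho>1/2$ is the classical parametric bound. Take $\mathcal X=\mathcal V=\{0,1\}$ and $s(x)=x$. Consider i.i.d. bits whose mean $p$ ranges over an interval on which the entropy is at most $H$. Fix $r\in(1/2,\rho)$. Let $\hat p_j$ be the first estimate issued in $(n_j/2,n_j]$, or $0$ if there is none. By Stirling's formula,
$$\int P_p\big(|\hat p_j-p|\le n_j^{-r}\big)\,dp\le2n_j^{-r}\sum_{x\in\{0,1\}^{n_j+1}}\max_pP_p(x)=O(n_j^{1/2-r}).$$
This is summable, so almost every $p$ has the required property.

From now on let $\rho_k<\rho\le1/2$.

*Step 1: the parameters.* By (2.4) and continuity, there are $u\in(u_0,1)$ and $v>v_k(u)$ with $(1-\beta)v-\beta u<\rho$. In particular $v>c$. We distinguish three cases.

* Case I: $k=2$ and $v>\theta u$. Put $u'=u$.
* Case II: $k=2$ and $v\le\theta u$. Then $v>1$. Put $u'=0$.
* Case III: $k\ge3$. Put $u'=u_0$.

In each case $u'\le u$, $u'+v>1$, $v>\theta u'$ and $v>(\theta-1)^+u$. Choose $H'<H$ close to $H$, put $\theta'=a/H'$, and choose $\eta>0$ small, so that
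$$v>\theta'u',\qquad v>(\theta'-1)^+u+2\eta,\qquad u'+v>1+2\eta,\qquad 2\eta<u<1-\eta, \tag{4.2}$$
and
$$r:=(1-\beta)v-\beta u+3\beta\eta<\rho .$$
Set
$$L_j=\Big\lceil\frac{u\log n_j}{H'}\Big\rceil,\qquad \ell_j=\Big\lceil\frac{u'\log n_j}{H'}\Big\rceil,\qquad T_j=n_j^{\beta(u+v-3\eta)}\qquad(j\ge1),$$
and $\ell_0=T_0=0$.

*Step 2: the processes.* Let $\{B_t\}$ be i.i.d. on a finite set $\mathcal B$, with a fully supported law $\pi$ of entropy $H'$. We also write $\pi$ for the product law on words, and put $b_{t,L}=B_{t-L+1}^t$. Independently, let $\{R_t\}$ be i.i.d. with $P(R_0=j)=n_j^{-v}$ for $j\ge j_0$ and the remaining mass at $0$. Take $j_0\ge1$ so large that this defines a law of entropy less than $H-H'$.

Let $G_j$ be the set of words in $\mathcal B^{L_j}$ all of whose suffixes $z$ satisfy
$$\big|\log\pi(z)+H'|z|\big|\le\eta\log n_j .$$
Apply Lemma 6.1 to each suffix length, with $y$ a small multiple of $\log n_j$. This gives $\kappa>0$ such that, for large $j$,
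$$\pi(G_j)\ge1-n_j^{-\kappa},\qquad |G_j|\le e^{H'}n_j^{u+\eta}. \tag{4.3}$$
The second inequality is immediate from the definition.

The unknown parameter is a sequence of sets $Z_j\subseteq G_j$ with $|Z_j|\le\lceil n_j^\eta\rceil$. Say that a word *matches* $Z_j$ if it is a suffix of a member of $Z_j$. For $0\le d\le L_j$,
$$P(b_{t,d}\text{ matches }Z_j)\le2n_j^{2\eta}e^{-H'd}. \tag{4.4}$$

We define $X_t=(B_t,R_t,Q_t,S_t)$ and $s(X_t)=T_{S_t}$. Here $S_t$ is a nonnegative integer and $Q_t$ is a finite set of words over $\mathcal B$, so the alphabet is countable. If $R_{t+1}=0$, put $Q_{t+k-1}=\emptyset$ and $S_{t+k}=0$. If $R_{t+1}=j>0$, put
$$S_{t+k}=j\,I_{\{b_{t,L_j}\in Z_j\}},$$
$$Q_{t+k-1}=\begin{cases}\mathcal B^{L_j}&\text{in Case I},\\ Z_j&\text{in Cases II and III, if }b_{t,\ell_j}\text{ matches }Z_j,\\ \emptyset&\text{otherwise.}\end{cases}$$
One may think of $R_{t+1}$ as a question about the past and of $S_{t+k}$ as its answer. The set $Q_{t+k-1}$ is a list of candidates, which in Cases II and III shortens the look back needed for the answer. In all cases
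$$S_{t+k}=j>0\quad\text{implies}\quad b_{t,L_j}\in Q_{t+k-1}. \tag{4.5}$$

The process is a factor of $\{(B_t,R_t)\}$, and $\mathcal F_t$ is generated by $(B_i,R_i)$, $i\le t$. So it is stationary and ergodic, with entropy rate less than $H$. Given $R_{1-k}$ and $R_{2-k}$, each of $S_0$ and $Q_0$ has at most two possible values. Hence $X_0$ has finite entropy and (2.2) holds.

By (4.4), $P(S_0=j)\le2n_j^{2\eta-u-v}$ for $j\ge j_0$. For $\alpha<\infty$ this gives $Es(X_0)^\alpha\le2\sum_jn_j^{-\eta}<\infty$. For $\alpha=\infty$ the function $s$ takes the values $0$ and $1$. So (2.3) holds. Finally, since $n_j^{-v}T_j=n_j^{-r}$,
$$E(s(X_{t+k})|\mathcal F_t)=\sum_{j\ge j_0}n_j^{-r}\,I_{\{b_{t,L_j}\in Z_j\}}. \tag{4.6}$$

*Step 3: a common mnemonic set.* Let $d_n$ be the least $d\ge0$ for which $b_{n-k+1,d}$ is not a proper suffix of a word in $Q_n$. Let $d_n'=0$ if $k=2$, and $d_n'=\ell_{R_{n-k+3}}$ if $k\ge3$. Whether $k+\max\{d_n,d_n'\}=L$ can be read from $W_{n,L}$, by a rule that does not involve the sets $Z_j$. Let $\mathcal V$ consist of the words for which this rule returns their own length. Then
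$$\tau_n=k+\max\{d_n,d_n'\}.$$

We check that $W_{n,\tau_n}$ is a memory word. It shows $j=R_{n-k+2}$. Either it shows the whole of $b_{n-k+1,L_j}$, or it shows that no word of $Q_n$ ends at time $n-k+1$. In the latter case $S_{n+1}=0$ by (4.5). So for fixed sets $Z_j$ it determines $S_{n+1}$. If $k\ge3$ it also determines $Q_{n+1}$, by the choice of $d'_n$. If $k=2$, then $Q_{n+1}$ is a function of $R_{n+1}$. Since $(B_{n+1},R_{n+1})$ is independent of $\mathcal F_n$, the set $\mathcal V$ is mnemonic.

By (4.2), $\sum_jn_j^{-v}e^{a\ell_j}<\infty$. This gives $Ee^{ad_0'}<\infty$. In Case I it also gives $Ee^{ad_0}<\infty$, because there $\ell_j=L_j$. In Cases II and III, suppose that $R_{n-k+2}=j$ and $d_n=d\ge1$. Then $d\le L_j$ and $b_{n-k+1,d-1}$ matches $Z_j$. By (4.4) and (4.2),
$$Ee^{ad_0}\le1+\sum_jn_j^{-v}\sum_{d=1}^{L_j}2n_j^{2\eta}e^{ad-H'(d-1)}\le1+\mathrm{const}\sum_jL_j\,n_j^{-v+2\eta+(\theta'-1)^+u}<\infty .$$
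Thus every choice of the sets $Z_j$ gives a process in $\mathcal C(a,H,\alpha)$, for one and the same model.

*Step 4: the set $Z_j$ is invisible up to time $n_j$.* For each $j$ draw $\lceil n_j^\eta\rceil$ words of length $L_j$ with law $\pi$, and let $Z_j$ consist of those that lie in $G_j$. All draws are independent of each other and of $B,R$. Fix $0<\delta<\min\{\kappa,\eta/3\}$ and a scheme.

Fix a large $j$ and write $n=n_j$. Let $X'$ be built from the same variables as $X$, except that $Z_j$ is replaced by $\emptyset$. Then $X'$ is measurable with respect to
$$\mathcal G=\sigma\big(B,\ R,\ Z_i\text{ for }i\ne j\big),$$
which is independent of $Z_j$. The two processes agree on $[0,n]$ unless, for some $-k\le t\le n$, we have $R_{t+1}=j$ and $b_{t,\ell_j}$ matches $Z_j$. By (4.4), this has probability
$$O(n^{1-v-u'+2\eta}). \tag{4.7}$$

*Step 5: frequent stopping covers many words.* Let $\nu(z)$ be the number of $t\in(n/2,n]$ with $b_{t,L_j}=z$. Disjoint windows are independent, so
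$$E\nu(z)^2\le n^2\pi(z)^2+2nL_j\pi(z).$$
By (4.3) and $u+\eta<1$, the expectation of $\sum_{z\in G_j}\nu(z)^2/\pi(z)$ is at most $2n^2$ for large $j$. By Markov's inequality, outside an event of probability at most $n^{\delta-\kappa}+2n^{-\delta}$,
$$\sum_{z\notin G_j}\nu(z)\le n^{1-\delta},\qquad\sum_{z\in G_j}\frac{\nu(z)^2}{\pi(z)}\le n^{2+\delta}. \tag{4.8}$$

Suppose that (4.8) holds and that the scheme, run on $X'$, stops at least $2n^{1-\delta}$ times in $(n/2,n]$. This event belongs to $\mathcal G$. Let $\mathcal N$ be the set of these stopping times for which $b_{t,L_j}\in G_j$, and put $A=\{b_{t,L_j}:t\in\mathcal N\}$. By the Cauchy–Schwarz inequality,
$$n^{2-2\delta}\le|\mathcal N|^2\le\Big(\sum_{z\in A}\nu(z)\Big)^2\le\pi(A)\,n^{2+\delta}.$$
Hence $\pi(A)\ge n^{-3\delta}$.

*Step 6: a large error.* Continue on the event of Step 5. For $t\in\mathcal N$ let $h'_t$ be the estimate computed from $X'$, and put
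$$e_t=h_t'-\sum_{i\ne j}n_i^{-r}I_{\{b_{t,L_i}\in Z_i\}} .$$
These variables are $\mathcal G$-measurable. There are two possibilities.

If $e_t>n^{-r}/2$ for some $t\in\mathcal N$, take the first such $t$. Given $\mathcal G$, the probability that $b_{t,L_j}\in Z_j$ is at most $2n^{2\eta-u}$.

Otherwise $e_t\le n^{-r}/2$ for all $t\in\mathcal N$. Given $\mathcal G$, the probability that $Z_j$ misses $A$ is at most $(1-n^{-3\delta})^{n^\eta}\le\exp(-n^{\eta-3\delta})$.

In either case, outside the exceptional event just described, some $t\in\mathcal N$ satisfies
$$\big|e_t-n^{-r}I_{\{b_{t,L_j}\in Z_j\}}\big|\ge n^{-r}/2 .$$
If $X$ and $X'$ agree on $[0,n]$, the scheme run on $X$ also stops at $t$, and its estimate differs from (4.6) by at least $n^{-r}/2$.

The probability (4.7) and the exceptional probabilities in Steps 5 and 6 are summable along $n=n_j$. So almost surely the following holds for all large $j$: if the scheme stops at least $2n_j^{1-\delta}$ times in $(n_j/2,n_j]$, then one of these estimates differs from (4.6) by at least $n_j^{-r}/2$. By Fubini's theorem we can fix the sets $Z_j$ so that this remains true almost surely.

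If only finitely many $j$ have that many stopping times, then the number of stopping times up to $t$ is $O(t^{1-\delta})$. This is impossible when $\lambda_n\le n^{1+\delta}$ for infinitely many $n$. Since $r<\rho$, Lemma 2.5 now gives the assertion. ∎

*Remark 4.4.* For $\alpha=\infty$ we have $\rho_k=\min\{1/2,c\}$ and $s$ is an indicator. Applying the theorem to $1-\hat F_t(0)$ shows that the exponent in Theorem 3.3 is also optimal, under (2.1) and (2.2), among schemes of density one.

**Corollary 4.5.** *With $\theta=a/H$, put*
$$\alpha_2=1+\frac1{\max\{\theta-1,\ \min\{\theta,1\}\}},\qquad \alpha_k=1+\frac1{\max\{\theta-1,\ \theta/(1+\theta)\}}\quad(k\ge3).$$

*(i) If $\alpha>\alpha_k$, every model has a scheme for which, throughout $\mathcal C(a,H,\alpha)$, almost surely the stopping times have density one and the error tends to zero at a polynomial rate.*

*(ii) If $1<\alpha<\alpha_k$, there is a model with the following property. Every scheme whose stopping times almost surely have positive upper density throughout $\mathcal C(a,H,\alpha)$ has almost surely unbounded error for some process in this class.*

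*Proof:* We have $\alpha_k=1+1/v_k(1)$, and $v_k(u)/u$ is nonincreasing. So by (2.4), $\rho_k>0$ if $\alpha>\alpha_k$, and $\rho_k<0$ if $\alpha<\alpha_k$. Apply Theorem 3.5 with small $\eta$, and Theorem 4.3 with $\rho=0$. ∎

*Remark 4.6.* We have $\alpha_2<\alpha_3$ exactly when $a<2H$. For $a=H$ the two values are $2$ and $3$. As $a/H\to\infty$, the exponent $\rho_k$ tends to the one step value $\min\{1/2,1-1/\alpha\}$. As $a/H\to0$ it tends to $-1/\alpha$. By (3.9) and Lemma 2.5, the constant estimate $h_t=0$ already attains every exponent below $-1/\alpha$.

## 5. Conclusion

A known mnemonic set of probability one gives universal rates for the next output of a countable alphabet process. For any later output it gives, in general, no rate along subexponential stopping times, and no moment condition restores consistency of the conditional expectation. Under (2.1)–(2.3), Theorems 3.5 and 4.3 identify $\rho_k$ as the critical exponent for density one estimation. It is the same for all $k\ge3$, and it can be strictly larger for $k=2$.

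The lower bounds concern the worst mnemonic set, and particular sets may allow better rates. Our schemes use $a$ and $H$ but not $\alpha$. We have not determined the subpolynomial factors in the optimal rate, nor whether consistency is possible at $\alpha=\alpha_k$.

## 6. Appendix

The first lemma is a form of Bernstein's inequality.

**Lemma 6.1.** (Cf. Theorem 2.10 in Boucheron, Lugosi and Massart (2013).) *Let $\xi_1,\dots,\xi_N$ be independent, with mean zero, $|\xi_i|\le b$ and $E\xi_i^2\le\sigma^2$. Then for all $y>0$,*
$$P\Big(\Big|\sum_{i=1}^N\xi_i\Big|>\sqrt{2N\sigma^2y}+by\Big)\le2e^{-y}.$$

The second is the Shannon–McMillan–Breiman theorem for countable alphabets.

**Lemma 6.2.** (Chung (1961).) *If $\{X_n\}$ is stationary and ergodic on a countable alphabet and $E(-\log p(X_0))<\infty$, then $-\frac1n\log p(X_1^n)$ converges almost surely to the entropy rate.*
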